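\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont,leftmargin=0.8cm}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\title{\bf Quasar-Convex Optimization with Several Centers:\\ Complexity Bounds and a Randomized Proximal-Point Method}
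\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimizers of a quasar-convex function form a star-shaped set, so the class contains no objective with two isolated solutions. We study nonsmooth functions on $\R^n$ that are $\kappa$-quasar-convex, at each point, toward one of $m$ unknown minimizers in a ball of radius $R$. Exact high-order proximal-point methods are insensitive to $m$, but the oracle complexity changes abruptly between $m=1$ and $m=2$. For lower semicontinuous functions that are bounded on the ball, with fixed $\kappa$ and a fixed small relative accuracy, the randomized evaluation complexity is polynomial in $n$ for $m=1$ and equals $\exp(\Theta(n^{1/3}\log^{2/3}m))$ for $2\le m\le e^n$. For $L$-Lipschitz functions, a randomized proximal-point method finds a global $\eps$-minimizer with $\widetilde{\mathcal O}(mnL^2R^2\kappa^{-3}\eps^{-2})$ function values, and the exponent of $m$ is optimal among polynomial bounds. Randomization is necessary: for $m=2$, deterministic methods need $(LR/\eps)^{\Omega(n)}$ queries when $LR/\eps$ is large, even if they receive all local information.
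\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the black-box problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ h(x)
\end{equation}
under the following standing hypotheses.

\begin{assumption}[Standing hypotheses]\label{ass:basic} The objective in \eqref{eq:problem} has two properties:
\begin{enumerate}
\item $h:\R^n\to\R$ is lower semicontinuous (lsc) and attains its minimal value $h^*$;
\item $h$ is $\kappa$-quasar-convex with $m$ centers (Definition~\ref{def:centers}), each of norm at most $R$.
\end{enumerate}
\end{assumption}

\noindent For $m=1$, this is the quasar-convexity of \cite{HMR,HSS}, which contains star-convexity \cite{NP}. Smooth problems of this type admit accelerated methods \cite{GH,HSS,MR}. Nonsmooth ones are also tractable: Lee and Valiant \cite{LV} minimize star-convex functions in polynomial time without assuming continuity. Ahookhosh, de Brito, Kabgani, Lara and Yuan \cite{source} developed the calculus and the landscape theory of the lsc class, and analyzed the high-order proximal-point algorithm
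\begin{equation}\label{eq:hippa}\tag{HiPPA}
x^{k+1}\in\operatorname*{arg\,min}_{y\in\R^n}\Big(h(y)+\frac1{p\beta}\|y-x^k\|^p\Big),\qquad p>1,\ \beta>0;
\end{equation}
see \cite{KLA} for inexact versions. Their stated aim is to identify nonconvex classes on which such methods reach a global minimizer at low cost.

Their landscape theory also exposes a limit of the model. The solution set must be star-shaped, whereas a sign or permutation symmetry typically produces several isolated solutions. The natural remedy is to let the reference minimizer depend on the point. If it is the \emph{nearest} minimizer, as in \cite{aiming,NNG}, then the distance to the solution set remains a Lyapunov function. That rule, however, survives neither a linear change of variables nor a pointwise minimum, so we impose no rule.

The resulting functions have no spurious local minimizers, and HiPPA still converges (Proposition~\ref{prop:landscape}); compare the guarantees for exact ball-proximal steps in \cite{brox}. This does not settle tractability, because each step is a global nonconvex problem. Subgradient and cutting-plane arguments break down, because two cuts may refer to different minimizers. Methods for Goldstein stationarity \cite{ZLJSJ} are not enough either, because spurious Clarke critical points appear. We know of no earlier polynomial oracle bound for Lipschitz functions in this class, even for $m=2$.

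\subsection{Contribution}
We prove the following results under Assumption~\ref{ass:basic}.
\begin{description}
\item[(i)] (\textbf{A polynomial proximal-point method}) If $h$ is $L$-Lipschitz, then sampling the proximal subproblem, instead of minimizing it, gives an $\eps$-minimizer after $\widetilde{\mathcal O}(mnL^2R^2\kappa^{-3}\eps^{-2})$ evaluations (Theorem~\ref{thm:upper}). For $m=\kappa=1$, this is the rate of two-point methods for convex functions \cite{Shamir}, up to logarithms. The bound stays polynomial for every fixed H\"older exponent. Conversely, for each $\alpha<1$ there are instances that need $m^\alpha$ evaluations although $n$ and $LR/\eps$ are $\mathcal O(\log m)$ (Theorem~\ref{thm:linear}).
\item[(ii)] (\textbf{The complexity of the lsc class}) Suppose only that $h-h^*\le\Delta$ on the ball of radius $R$, and fix $\kappa$ and $\eps/\Delta\le1/24$. The randomized evaluation complexity is polynomial in $n$ for $m=1$. For large $n$ and $2\le m\le e^n$, it equals
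\[
\exp\big(\Theta(n^{1/3}\log^{2/3}m)\big)
\]
(Theorem~\ref{thm:lsc}). The lower bound holds for continuous functions with $\kappa=1$. Thus the polynomial bound of \cite{LV} fails for the minimum of two star-convex functions with the same optimal value.
\item[(iii)] (\textbf{Necessity of randomization}) For Lipschitz functions with two centers and large $LR/\eps$, the deterministic complexity is $(LR/\eps)^{\Theta(n)}$, as for grid search, even with a local oracle (Theorem~\ref{thm:det}).
\end{description}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the oracle model, and Section~\ref{sec:prop} describes the function class. Sections~\ref{sec:method}, \ref{sec:lsc} and \ref{sec:det} contain (i), (ii) and (iii), respectively. Section~\ref{sec:conclusion} lists open questions. One proof is deferred to the appendix.

\section{Preliminaries and notation}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbf B_R$ for the closed ball of radius $R$ about the origin, and $t_+:=\max\{t,0\}$. The letter $\xi$ denotes a standard Gaussian vector, and $\gamma_s$ is the density of $s\xi$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\widetilde{\mathcal O}$ hides logarithmic factors.

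An algorithm knows the parameters of the class and queries $h$ adaptively. It receives exact function values, except in Section~\ref{sec:det}, where it receives more. It \emph{succeeds} if one of its queries is an \emph{$\eps$-minimizer}, that is, satisfies $h(x)\le h^*+\eps$. The \emph{randomized complexity} of a class is the least $N$ such that some randomized algorithm with at most $N$ queries succeeds with probability at least $2/3$ on every member.

\begin{fact}[\textbf{Probabilistic tools}]\label{fact:prob} The following statements hold.
\begin{enumerate}
\item {\rm\cite[Theorems 5.5 and 5.6]{BLM}} If $U$ is a $b$-Lipschitz function of $\xi$ with $\E U=0$, then $\E e^{tU}\le e^{b^2t^2/2}$ and $\Prob(U>t)\le e^{-t^2/(2b^2)}$ for $t>0$.
\item {\rm\cite[Lemma 2.2]{Ball}} If $z$ is uniform on the unit sphere and $\|u\|\le1$, then $\Prob(\langle u,z\rangle>t)\le e^{-nt^2/2}$ for $t>0$.
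\item {\rm\cite{LM}} Let a random variable have variance at most $v$, and let $0<\rho\le\sqrt v$ and $0<\delta\le1/2$. From $Cv\rho^{-2}\log(1/\delta)$ independent copies, the median-of-means estimator finds its mean within $\rho$ with probability at least $1-\delta$.
\end{enumerate}
\end{fact}

Recall from \cite{HSS,source} that $h$ is $\kappa$-quasar-convex with respect to a minimizer $z$, where $\kappa\in(0,1]$, if
\begin{equation}\label{eq:classical}
h(\lambda z+(1-\lambda)x)-h^*\le(1-\kappa\lambda)(h(x)-h^*),\qquad\forall\,x\in\R^n,\ \lambda\in[0,1].
\end{equation}

\begin{definition}[\textbf{Quasar-convexity with $m$ centers}]\label{def:centers}
The function $h$ is \emph{$\kappa$-quasar-convex with $m$ centers} if it has global minimizers $z_1,\dots,z_m$, not necessarily distinct, such that for every $x\in\R^n$ there is an index $j$ with
\begin{equation}\label{eq:def}
h(z_j+\theta(x-z_j))-h^*\le\theta^\kappa(h(x)-h^*),\qquad\forall\,\theta\in[0,1].
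\end{equation}
In this case we say that $x$ \emph{sees} $z_j$.
\end{definition}

The class grows when $m$ increases or $\kappa$ decreases. Our lower bounds are proved for $\kappa=1$, and hence hold for every $\kappa$.

\section{Functions with several centers: Fundamental properties}\label{sec:prop}
\subsection{Characterization and calculus rules}
We first show that Definition~\ref{def:centers} adds finite minima to the calculus of \cite{source}.

\begin{proposition}[\textbf{Representation as a minimum}]\label{prop:min} Let $h^*=0$.
\begin{enumerate}
\item For $m=1$, Definition~\ref{def:centers} is equivalent to \eqref{eq:classical}.
\item The function $h$ is $\kappa$-quasar-convex with centers $z_1,\dots,z_m$ if and only if $h=\min_jh_j$ for functions $h_j:\R^n\to[0,+\infty]$ such that
\begin{equation}\label{eq:piece}
h_j(z_j)=0,\qquad h_j(z_j+\theta(x-z_j))\le\theta^\kappa h_j(x),\qquad\forall\,x\in\R^n,\ \theta\in(0,1].
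\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Since $\theta^\kappa\le1-\kappa(1-\theta)$, \eqref{eq:def} implies \eqref{eq:classical}. Conversely, apply \eqref{eq:classical} $k$ times with $1-\lambda=\theta^{1/k}$, and note that $(1-\kappa(1-\theta^{1/k}))^k\to\theta^\kappa$.

(b) If $h=\min_jh_j$, then $x$ sees $z_j$ whenever $h_j(x)=h(x)$. Conversely, set
\[
h_j(x):=\sup_{0<\theta\le1}\theta^{-\kappa}h(z_j+\theta(x-z_j)).
\]
Then \eqref{eq:piece} holds and $h_j\ge h$, with equality at the points that see $z_j$.
\end{proof}

A function $g:\R^n\to[0,\infty)$ that satisfies \eqref{eq:piece} with $\kappa=1$ and center $z$ will be called a \emph{star function at $z$}. Every nonnegative convex function that vanishes at $z$ is one. Star functions at $z$ are closed under finite minima and maxima. They are also closed under multiplication by a nonnegative function that is constant on each open ray from $z$.

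\begin{example}[\textbf{Guarded sets and unlabeled tasks}]\label{ex:examples}
Both items extend examples from \cite{source}.
\begin{enumerate}
\item Let $S$ be closed, and suppose that each point of $S$ is joined to one of $z_1,\dots,z_m\in S$ by a segment in $S$. For $\alpha\in(0,1]$, the function $\dist(\cdot,S)^\alpha$ is $\alpha$-quasar-convex with these centers. Indeed, $x$ sees any $z_j$ that is joined to a point of $S$ nearest to $x$.
\item In multi-task regression with $y_i=W^*x_i$, let the order of the tasks be immaterial up to a set $\mathcal P$ of permutation matrices. For $q\in(0,1]$, the loss $W\mapsto\min_{P\in\mathcal P}\big(\sum_i\|Wx_i-Py_i\|\big)^q$ is $q$-quasar-convex with centers $PW^*$.
\end{enumerate}
\end{example}

If the pieces $h_j$ can be evaluated separately, it suffices to minimize one of them. In this paper, only $h$ is accessible.

\subsection{Landscape and exact proximal steps}
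The arguments of \cite{source} behind the next result use one center at a time, so they carry over.

\begin{proposition}[\textbf{Dini stationarity and HiPPA}]\label{prop:landscape}
Let Assumption~\ref{ass:basic} hold.
\begin{enumerate}
\item If all lower Dini derivatives of $h$ at $x$ are nonnegative, then $h(x)=h^*$.
\item If $\{h\le h(x^0)\}$ has diameter $D<\infty$, then \eqref{eq:hippa} reaches an $\eps$-minimizer within $1+p\beta(h(x^0)-h^*)\big(D/(\beta\kappa\eps)\big)^{p/(p-1)}$ iterations, independently of $m$ and $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If $x$ sees $z$, the lower Dini derivative in the direction $z-x$ is at most $-\kappa(h(x)-h^*)$.

(b) Let $x^{k+1}$ see $z$. Comparing $x^{k+1}$ with $z+\theta(x^{k+1}-z)$ in the subproblem and letting $\theta\uparrow1$ gives
\[
\beta\kappa(h(x^{k+1})-h^*)\le D\|x^{k+1}-x^k\|^{p-1}.
\]
Combine this with $h(x^k)-h(x^{k+1})\ge\|x^{k+1}-x^k\|^p/(p\beta)$ and sum over $k$.
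\end{proof}

The corresponding statement for Clarke critical points fails, as $h(x)=||x|-1|$ shows at the origin. Nonsmoothness is intrinsic here. By the mountain pass theorem, a coercive $C^1$ function with two isolated global minimizers has a nonoptimal critical point, so it violates (a).

\section{A randomized proximal-point method}\label{sec:method}
In this section, Assumption~\ref{ass:basic} holds, $0<\eps\le LR$, and
\begin{equation}\label{eq:lip}
|h(x)-h(y)|\le L\|x-y\|+\eta,\qquad\forall\,x,y\in\R^n,\qquad\text{where }\eta:=\frac{\kappa\eps}{8n}.
\end{equation}
The slack $\eta$ lets us treat Lipschitz and H\"older functions together. Set $f:=h+L(\|\cdot\|-R)_+$. We replace the proximal point of $f$ at $y$ by a sample from
\begin{equation}\label{eq:nu}
\nu_y(dx)\ \propto\ \exp\Big(-\frac{f(x)}\tau-\frac{\|x-y\|^2}{2s^2}\Big)\,dx .
\end{equation}
This is the Gibbs distribution at temperature $\tau$ of the proximal subproblem with $p=2$ and $\beta=s^2/\tau$.

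Alternating a Gaussian perturbation with \eqref{eq:nu} is the proximal sampler of \cite{CCSW,LST}. Approximate rejection sampling for \eqref{eq:nu}, based on Gaussian concentration, goes back to \cite{FYC,GLL}. On our class the chain need not mix in polynomial time, so we bound a hitting time instead, as in \cite{ZLC}.

\begin{algorithm}[H]
\caption{RaPPA (Randomized Proximal-Point Algorithm)}\label{alg:rappa}
\begin{description}
\item[Step 0.] Fix $\Lambda\ge1$. Put $x=0$ and $\omega=LR$. Each occurrence of $\xi$ below is a fresh sample.
\item[Step 1.] Put $x^0=x$, $\tau=\dfrac{\kappa\omega}{2n}$, $s=\dfrac{\tau}{2L\Lambda}$ and $T=\Big\lceil\dfrac{mn\Lambda^4L^2R^2}{\kappa^3\omega^2}\Big\rceil$.
\item[Step 2.] For $k=0,\dots,T$, put $y=x^k+s\xi$ and $f_0=f(y+s\xi)$. Draw up to $\lceil e^6\Lambda^2\rceil$ proposals $x'=y+s\xi$, and accept each with probability $\min\{1,\exp(-3-(f(x')-f_0)/\tau)\}$. Let $x^{k+1}$ be the first accepted proposal, or the last proposal if none is accepted.
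\item[Step 3.] Let $x$ minimize $f$ over $x^1,\dots,x^{T+1}$. If $\omega\le\eps/2$, return $x$. Otherwise halve $\omega$ and go to \textbf{Step 1}.
\end{description}
\end{algorithm}

We call one pass through Steps 1--3 a \emph{stage}. At every stage, $\eps/4<\omega\le LR$, and hence $\eta\le\tau$. The algorithm is unchanged when a constant is added to $h$, so we take $h^*=0$ in the analysis.

\subsection{Global convergence}
We start by replacing the pieces of $h$ with Lipschitz ones.

\begin{lemma}[\textbf{Lipschitz pieces}]\label{lem:pieces}
There are $2L$-Lipschitz functions $g_1,\dots,g_m\ge0$ such that $g:=\min_jg_j$ satisfies $g\le f\le g+\eta$, and
\begin{equation}\label{eq:gj}
\|x-z_j\|\le2R+g_j(x)/L\ \text{ for all }x,\qquad\langle\nabla g_j(x),x-z_j\rangle\ge\kappa g_j(x)\ \text{ for almost all }x.
\end{equation}
\end{lemma}
\begin{proof}
Take $h_j$ from Proposition~\ref{prop:min} and set
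\[
g_j(x):=\inf_y\{h_j(y)+L\|x-y\|\}+L(\|x\|-R)_+ .
\]
The minimum over $j$ of the first term is $\inf_y\{h(y)+L\|x-y\|\}$, which lies in $[h(x)-\eta,h(x)]$ by \eqref{eq:lip}. The second term gives the first bound in \eqref{eq:gj}. Contracting both $x$ and $y$ toward $z_j$, and using $\theta\le\theta^\kappa$, shows that $g_j$ satisfies \eqref{eq:piece}. Differentiating at $\theta=1$ gives the second bound.
\end{proof}

\begin{lemma}[\textbf{The sampling step}]\label{lem:sampling}
For every $y\in\R^n$, the following statements hold.
\begin{enumerate}
\item $\int\langle x-y,u\rangle^2\,\nu_y(dx)\le13s^2$ for every unit vector $u$.
\item Given $y$, the law of $x^{k+1}$ in Step 2 is within $11e^{-\Lambda^2/4}$ of $\nu_y$ in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $U:=(f(y+s\xi)-\E g(y+s\xi))/\tau=U_0+U_1$, where $U_0$ is a centered $\Lambda^{-1}$-Lipschitz function of $\xi$ and $0\le U_1\le1$. The density of $\nu_y$ with respect to the law of $y+s\xi$ is $\rho=e^{-U}/\E e^{-U}$. Jensen's inequality gives $\rho\le e^{1-U_0}$, so $(\E\rho^2)^{1/2}\le e^2$ by Fact~\ref{fact:prob}(a).

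(a) By the Cauchy--Schwarz inequality, the integral is at most $\sqrt3e^2s^2\le13s^2$.

(b) Except with probability $2e^{-\Lambda^2/2}$, the sample that defines $f_0$ has $U\in[-1,2]$. Condition on such a sample. A proposal with $U_0\le1$ is accepted with probability at least $e^{-6}$, and $\Prob(U_0\le1)\ge1/3$. Hence all proposals are rejected with probability at most $e^{-\Lambda^2/3}$.

The truncation at $1$ is inactive when $U_0\ge-1$. Thus an accepted proposal has law proportional to $r\nu_y$, where $0\le r\le1$ and $r=1$ on $\{U_0\ge-1\}$. Its distance to $\nu_y$ is at most $\nu_y(U_0<-1)\le e^2e^{-\Lambda^2/4}$. Adding the three errors proves the claim.
\end{proof}

Let $P$ be the ideal transition, which moves from $x$ to $y=x+s\xi$ and then samples $\nu_y$ exactly. It is reversible with respect to the finite measure with density $w:=e^{-f/\tau}$. Put $G:=\{g\le\omega\}$ and $P_G:=\mathbf 1_{G^c}P\,\mathbf 1_{G^c}$.

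The next estimate is the key step. We integrate by parts along the rays to one center at a time, in the spirit of the Lyapunov method of \cite{BBCG}. The weight of each piece is dominated by a multiple of $w$, so no information about the interfaces between pieces is needed.

\begin{proposition}[\textbf{Escape from nonoptimal levels}]\label{prop:escape}
The norm of $P_G$ on $L^2(w)$ is at most $1-\lambda$, where $\lambda:=\dfrac{c\,\kappa^2\omega^2}{m\Lambda^2L^2R^2}$.
\end{proposition}
\begin{proof}
Let $\psi$ be bounded and vanish on $G$. Set $\varphi(y):=\int\psi\,d\nu_y$ and $\mu(dx,dy):=w(x)\gamma_s(y-x)\,dx\,dy$. Since $\nu_y$ is the conditional law of $x$ given $y$ under $\mu$,
\[
A:=\int\varphi(y)^2\,d\mu=\langle\psi,P\psi\rangle_{L^2(w)},\qquad
\mathcal E:=\int(\psi(x)-\varphi(y))^2\,d\mu=\|\psi\|^2_{L^2(w)}-A .
\]
Differentiating under the integral gives $\nabla\varphi(y)=s^{-2}\int(\psi(x)-\varphi(y))(x-y)\,\nu_y(dx)$. By Lemma~\ref{lem:sampling}(a), $\nabla\varphi$ is bounded, and
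\begin{equation}\label{eq:two}
\int\|\nabla\varphi(y)\|^2\,d\mu\le\frac{13}{s^2}\,\mathcal E,\qquad\int\mathbf 1_G(x)\varphi(y)^2\,d\mu\le\mathcal E .
\end{equation}
The second inequality holds because $\psi=0$ on $G$.

Define $\mu_j$ and $A_j:=\int\varphi^2d\mu_j$ with $w_j:=e^{-g_j/\tau}$ in place of $w$, keeping the same $\varphi$. By Lemma~\ref{lem:pieces} and $\eta\le\tau$,
\begin{equation}\label{eq:dom}
w_j\le3w,\qquad w\le w_1+\dots+w_m .
\end{equation}
Fix $j$ and put $D:=3R$, $d(x):=\max\{\|x-z_j\|,D\}$ and $V(x):=(x-z_j)/d(x)$. Then $\|V\|\le1$ and $\dv V\le n/d$. Since $\kappa/\tau=2n/\omega$, \eqref{eq:gj} gives, almost everywhere,
\begin{equation}\label{eq:div}
-\dv(w_jV)\ \ge\ \frac nd\Big(\frac{2g_j}\omega-1\Big)w_j\ \ge\ \frac nD\,(1-2\cdot\mathbf 1_G)\,w_j .
\end{equation}
To check the last inequality, suppose first that $g_j>\omega$. Then $d\le Dg_j/\omega$ by \eqref{eq:gj} and $\omega\le LR$, so the middle term is at least $nw_j/D$. If $g_j\le\omega$, then $x\in G$ and the middle term is at least $-nw_j/D$.

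Multiply \eqref{eq:div} by $\varphi(x+s\xi)^2$, integrate by parts in $x$, and average over $\xi$. There is no boundary term, since $w_jV$ is Lipschitz and decays exponentially. We obtain
\[
\frac nD\Big(A_j-2\int\mathbf 1_G\,\varphi^2\,d\mu_j\Big)\le2\int|\varphi|\,\|\nabla\varphi\|\,d\mu_j\le\frac n{2D}A_j+\frac{2D}n\int\|\nabla\varphi\|^2\,d\mu_j .
\]
By \eqref{eq:two} and \eqref{eq:dom}, $A_j\le\big(12+156D^2/(ns)^2\big)\mathcal E$, where $D/(ns)=12\Lambda LR/(\kappa\omega)\ge1$. Hence
\[
\|\psi\|^2_{L^2(w)}\le\mathcal E+\sum_{j=1}^mA_j\le\mathcal E/\lambda,
\]
that is, $0\le A\le(1-\lambda)\|\psi\|^2_{L^2(w)}$. The claim follows because $P_G$ is self-adjoint and bounded functions are dense.
\end{proof}

\subsection{Complexity analysis}
We now turn the escape estimate into a bound on the number of evaluations.

\begin{theorem}[\textbf{Polynomial complexity of RaPPA}]\label{thm:upper}
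Let Assumption~\ref{ass:basic} and \eqref{eq:lip} hold with $0<\eps\le LR$, and let $0<\delta\le1/3$. Set $\ell:=\log\frac{mnLR}{\kappa\eps\delta}$ and $\Lambda^2:=C_0\ell$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$, Algorithm~\ref{alg:rappa} returns an $\eps$-minimizer. It uses
\[
\mathcal O\Big(\frac{m\,n\,L^2R^2}{\kappa^3\eps^2}\,\ell^3\Big)
\]
evaluations of $h$, with $\mathcal O(n)$ elementary operations and scalar random samples per evaluation.
\end{theorem}
\begin{proof}
The count follows by summing $(T+1)(1+\lceil e^6\Lambda^2\rceil)$ over the stages.

First suppose that Step 2 samples $\nu_y$ exactly. Consider a stage that starts with $f(x^0)\le4\omega$. The first stage does, since $f(0)\le LR+\eta$. With $W:=w*\gamma_s$, the law of $x^1$ is $q(x)w(x)\,dx$, where
\[
q(x)=\int\frac{\gamma_s(y-x^0)\,\gamma_s(y-x)}{W(y)}\,dy .
\]
Jensen's inequality, Lemma~\ref{lem:pieces} and $2Ls\le\tau$ give
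\[
-\log W(y)\le\frac{f(x^0)}\tau+1+\frac{\|y-x^0\|}s+\sqrt n .
\]
Since $f(x^0)/\tau\le8n/\kappa$ and $\E e^{\|\xi\|}\le e^{\sqrt n+1/2}$, it follows that $\sup q\le e^{8n/\kappa}(C/s)^n$. Moreover, $L/\tau\ge n/R$, so $\int w\le\int e^{n-n\|x\|/R}dx\le(CR)^n$. By Proposition~\ref{prop:escape},
\begin{align*}
\Prob(x^1,\dots,x^{T+1}\notin G)&=\langle q,P_G^{\,T}\mathbf 1\rangle_{L^2(w)}\le(\sup q)\,e^{-\lambda T}\!\int w\\
&\le\exp\Big(\frac{8n}\kappa+n\log\frac{Cn\Lambda LR}{\kappa\eps}-\frac{cn\Lambda^2}\kappa\Big)\le e^{-c\Lambda^2/2},
\end{align*}
provided $C_0$ is large. On $G$ we have $f\le\omega+\eta\le2\omega$. Thus a stage that hits $G$ provides an admissible start for the next one, and the last stage returns a point with $h\le f\le\eps$.

There are at most $C\ell$ stages and $C\Lambda^4e^{3\ell}$ transitions. By Lemma~\ref{lem:sampling}(b), the actual algorithm can be coupled with the ideal one so that the total failure probability is at most $C\ell e^{-c\Lambda^2}+C\Lambda^4e^{3\ell-\Lambda^2/4}$. Since $\ell\ge1$, this is at most $e^{-\ell}\le\delta$ for large $C_0$.
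\end{proof}

\begin{corollary}[\textbf{H\"older objectives}]\label{cor:holder}
Let Assumption~\ref{ass:basic} hold, and let $|h(x)-h(y)|\le H\|x-y\|^\alpha$ for a fixed $\alpha\in(0,1]$. Then the randomized complexity is polynomial in $m$, $n$, $1/\kappa$ and $HR^\alpha/\eps$. This covers Example~\ref{ex:examples}.
\end{corollary}
\begin{proof}
Condition \eqref{eq:lip} holds with $L=\max\{H^{1/\alpha}\eta^{1-1/\alpha},\eps/R\}$.
\end{proof}

\begin{remark}[\textbf{A continuum of centers}]
Let $h$ be $L$-Lipschitz, and suppose that each point sees some element of a set $Z\subseteq\mathbf B_R$ of minimizers. Replacing that element by one within distance $\kappa\eps/L$ adds at most $(1-\theta)\kappa\eps\le(1-\theta^\kappa)\eps$ to the left side of \eqref{eq:def}. Hence any $(\kappa\eps/L)$-net of $Z$ is a set of centers for $\max\{h,h^*+\eps\}$. RaPPA behaves identically on this function and on $h$ until it queries an $\eps$-minimizer of $h$. Thus it queries a $2\eps$-minimizer within the bound of Theorem~\ref{thm:upper}, with $m$ equal to the size of the net.
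\end{remark}

Only one of the $m$ solutions has to be found, so one might expect a logarithmic dependence on $m$. The next result rules this out.

\begin{theorem}[\textbf{Optimality of the exponent of $m$}]\label{thm:linear}
For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. For all sufficiently large $m$, there are $n\le\log_2m$ and $L,R,\eps$ with $LR/\eps\le C_\alpha\sqrt{\log m}$ such that the $L$-Lipschitz functions satisfying Assumption~\ref{ass:basic} with $\kappa=1$ have randomized complexity at least $m^\alpha$.
\end{theorem}
\begin{proof}
The construction is given in Appendix~\ref{app:linear}.
\end{proof}

For these parameters, Theorem~\ref{thm:upper} gives $\mathcal O(m\log^5m)$ evaluations.

\section{Complexity without a modulus of continuity}\label{sec:lsc}
We now drop \eqref{eq:lip} and return to the lsc setting. Let $\mathcal N(n,m)$ be the randomized complexity of the functions that satisfy Assumption~\ref{ass:basic} and
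\begin{equation}\label{eq:bounded}
h(x)-h^*\le\Delta,\qquad\forall\,x\in\mathbf B_R .
\end{equation}
By scaling, it depends only on $n$, $m$, $\kappa$ and $\eps/\Delta$, and we take $R=1$.

\begin{theorem}[\textbf{Complexity of the lsc class}]\label{thm:lsc}
Fix $\kappa\in(0,1]$ and $\eps/\Delta\in(0,1/24]$. Then $\mathcal N(n,1)$ is bounded by a polynomial in $n$. For all sufficiently large $n$ and all $2\le m\le e^n$,
\[
c\,n^{1/3}\log^{2/3}m\ \le\ \log\mathcal N(n,m)\ \le\ C\Big(\frac{2\Delta}\eps\Big)^{2/(3\kappa)}n^{1/3}\log^{2/3}m .
\]
The lower bound remains true if the class is restricted to continuous functions.
\end{theorem}

The theorem follows from the two propositions below.

\subsection{Upper bound}
As in \cite{LV}, we move a Gaussian distribution instead of a point. A long move is expensive to find, while each move may lose a factor $m$ of the mass at low levels. The exponent $1/3$ balances these two costs. The bound counts evaluations only.

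\begin{proposition}[\textbf{Contracting Gaussians}]\label{prop:gauss}
Let $0<\eps\le\Delta$ and $\vartheta:=(\eps/(2\Delta))^{1/\kappa}$. For every integer $K\ge1$,
\[
\mathcal N(n,m)\le\Big(\frac{nK}\vartheta\Big)^{C}m^{3K}\exp\Big(\frac{2n}{K^2\vartheta^2}\Big).
\]
\end{proposition}
\begin{proof}
Run the procedure below for each guess $\hat h=h(0)-i\eps/2$, $0\le i\le2\Delta/\eps$. There are at most $2/\vartheta$ guesses, and we analyze one that lies in $[h^*,h^*+\eps/2]$. For $k=0,\dots,K$, define
\[
\frac1{\theta_k}:=1+\frac kK\Big(\frac1\vartheta-1\Big),\quad\sigma_k:=\frac{\theta_k}{\sqrt{2n}},\quad S_k:=\{h\le\hat h+\Delta\theta_k^\kappa\},\quad p_k:=\frac12\Big(m+\frac mK\Big)^{-k}.
\]
We construct points $c_k$ such that
\begin{equation}\label{eq:inv}
\Prob(c_k+\sigma_k\xi\in S_k)\ge p_k .
\end{equation}
For $c_0=0$, this follows from \eqref{eq:bounded} and Markov's inequality.

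Suppose that \eqref{eq:inv} holds for some $k<K$. Set $r:=\theta_{k+1}/\theta_k$ and
\[
F(v):=\Prob\big(rc_k+\sigma_{k+1}(\xi+v)\in S_{k+1}\big)
=\E\Big[\mathbf 1_{S_{k+1}}(rc_k+\sigma_{k+1}\xi)\,e^{\langle v,\xi\rangle-\|v\|^2/2}\Big].
\]
By \eqref{eq:def} and $\hat h\ge h^*$, each point of $S_k$ is sent into $S_{k+1}$ by one of the $m$ maps $x\mapsto z_j+r(x-z_j)$. Hence, for some $j$, the vector $v^*:=(1-r)z_j/\sigma_{k+1}$ satisfies
\[
F(v^*)\ge\frac{p_k}m=\Big(1+\frac1K\Big)p_{k+1},\qquad\|v^*\|\le\frac1{\sigma_{k+1}}-\frac1{\sigma_k}\le a:=\frac{\sqrt{2n}}{K\vartheta}.
\]
The function $F$ is $1$-Lipschitz, because the laws of $\xi+v$ and $\xi+v'$ are within $\|v-v'\|$ in total variation. Put $\rho:=p_K/(3K)\ge m^{-K}/(6eK)$, and take a $\rho$-net of $\mathbf B_a$ with at most $(1+2a/\rho)^n$ points.

For $v\in\mathbf B_a$, the random variable in the expectation has second moment at most $e^{a^2}$, and the point at which it evaluates $h$ does not depend on $v$. By Fact~\ref{fact:prob}(c) and a union bound,
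\[
Ce^{a^2}\rho^{-2}\big(n\log(1+2a/\rho)+\log(6K)\big)
\]
evaluations estimate $F$ within $\rho$ on the whole net, with probability at least $1-1/(6K)$. The net point $v$ with the largest estimate then has $F(v)\ge F(v^*)-3\rho\ge p_{k+1}$. Thus $c_{k+1}:=rc_k+\sigma_{k+1}v$ satisfies \eqref{eq:inv}.

Finally, $S_K$ consists of $\eps$-minimizers, and $\lceil2/p_K\rceil$ samples of $c_K+\sigma_K\xi$ hit it with probability at least $5/6$. Summing the evaluations gives the bound.
\end{proof}

\subsection{Lower bound}
The hard function is a minimum of $m$ star functions, each multiplied by noise that is constant along the rays from its center. The distribution of each piece carries information about its center. We arrange for this information to cancel exactly in the minimum.

\begin{proposition}[\textbf{Centers that hide one another}]\label{prop:hide}
Let $2\le m\le\exp(n/48^3)$ and $Q:=n^{1/3}\log^{2/3}m$. For every randomized algorithm with $N\ge1$ queries, there is a continuous $h$ satisfying Assumption~\ref{ass:basic} and \eqref{eq:bounded}, with $\kappa=R=1$ and $\Delta=12$, on which it finds a $\frac12$-minimizer with probability at most $6Ne^{-Q/18}$.
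\end{proposition}
\begin{proof}
Set $\delta:=(n^{-1}\log m)^{1/3}\le1/48$ and $k:=Q/12$. Then $n\delta^2=Q$ and $12k\delta=\log m$.

\emph{Step 1: the profiles.} Let $z_1,\dots,z_m$ be unit vectors with
\begin{equation}\label{eq:orth}
\langle z_i,z_j\rangle\le1/4,\qquad\forall\,i\ne j .
\end{equation}
Let $E(u):=e^{2u}$ for $u\ge-1/4$, and $E(u):=e^{-1/2}(2u+3/2)_+$ otherwise. This function is convex and vanishes for $u\le-3/4$. By \eqref{eq:orth}, $x\mapsto E(\langle x,z_i-z_j\rangle)$ is a star function at $z_j$ for $i\ne j$. With $\Psi(t):=\min\{1+t,3t\}$, define
\[
\Sigma_j(x):=\sum_{i\ne j}E(\langle x,z_i-z_j\rangle)^{3k},\qquad A_j(x):=\min\big\{\Psi(\Sigma_j(x))^{1/k},\,3\|x-z_j\|\big\}.
\]
Contracting $x$ toward $z_j$ by the factor $\theta$ multiplies $\Sigma_j$ by at most $\theta^{3k}$. Since $t\Psi'(t)\ge\Psi(t)/3$ almost everywhere, it multiplies $\Psi(\Sigma_j)$ by at most $\theta^k$. Thus $A_j$ is a continuous star function at $z_j$.

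Let $\mathcal T:=\{x:|\langle x,z_j\rangle|\le\delta\text{ for all }j\}$. On $\mathcal T$, each term of $\Sigma_j$ equals $e^{6k\langle x,z_i-z_j\rangle}$ and lies in $[1/m,m]$. Hence $\Sigma_j\ge1/2$ and $\Psi(\Sigma_j)=1+\Sigma_j\le m^2$. Since $m^{2/k}=e^{24\delta}<2<3\|x-z_j\|$, the first term attains the minimum in $A_j$. Therefore, for $x\in\mathcal T$,
\begin{equation}\label{eq:cancel}
A_j(x)\ge1,\qquad\sum_{j=1}^mA_j(x)^{-k}=\sum_{j=1}^m\frac{e^{6k\langle x,z_j\rangle}}{\sum_ie^{6k\langle x,z_i\rangle}}=1 .
\end{equation}

\emph{Step 2: the noise.} Call $V$ a \emph{Weibull variable} if $\Prob(V>t)=e^{-t^k}$ for $t\ge0$. For $\zeta>0$, take finitely many continuous functions $\chi_l$ on the unit sphere, with $\sum_l\chi_l^2=1$ and supports of diameter less than $\zeta$. Let $G_{jl}$ be independent standard normal variables with distribution function $\Phi$. For $x\ne z_j$, set
\[
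W_j(x):=\Big(-\log\Phi\Big(\sum_lG_{jl}\,\chi_l\Big(\frac{x-z_j}{\|x-z_j\|}\Big)\Big)\Big)^{1/k},
\]
and put $W_j(z_j):=1$. For each $x\ne z_j$, $W_j(x)$ is a Weibull variable. Define
\[
h(x):=\max\Big\{\min_j\big(A_j(x)\min\{W_j(x),2\}\big),\ b(x)\Big\},\qquad b(x):=18(\|x\|-1)_+ .
\]
This is a minimum of continuous star functions at $z_1,\dots,z_m$, so Assumption~\ref{ass:basic} holds with $h^*=0$. The first argument of the maximum is at most $6(\|x\|+1)$. Hence $h\le12$ on $\mathbf B_1$, and $h=b$ outside $\mathbf B_2$.

For $x\in\mathcal T$, let $V(x):=\min_jA_j(x)W_j(x)$. By independence and \eqref{eq:cancel},
\[
\Prob(V(x)>t)=\exp\Big(-t^k\sum_jA_j(x)^{-k}\Big)=e^{-t^k}.
\]
So $V(x)$ is a Weibull variable, whatever the centers are. Moreover, $A_j\ge1$ implies that $h(x)=\max\{V(x),b(x)\}$ whenever $V(x)\le2$.

\emph{Step 3: the coupling.} We may assume that the algorithm never repeats a query. In an ideal experiment, answer its $i$th query $x_i$ by $\max\{V_i,b(x_i)\}$, where the $V_i$ are independent Weibull variables. Independently, draw $z_1,\dots,z_m$ as independent uniform points of the unit sphere. Consider four bad events.
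\begin{enumerate}[label=(B\arabic*),leftmargin=1.1cm]
\item Condition \eqref{eq:orth} fails. By Fact~\ref{fact:prob}(b), this has probability at most $m^2e^{-n/32}$.
\item Some query lies in $\mathbf B_2\setminus\mathcal T$. The queries are independent of the centers, so this has probability at most $2mNe^{-Q/8}$.
\item Some $V_i$ lies outside $(1/2,2]$. This has probability at most $2N2^{-k}$.
\item Some query equals a center, or two queries have unit directions from some $z_j$ at distance less than $\zeta$.
\end{enumerate}
Almost surely, no center is a query or lies on a line through two queries. Hence the probability of (B4) tends to zero with $\zeta$. Since $\log m\le Q/48$ and $n\ge48^2Q$, we can fix $\zeta$ so that the four events have total probability at most $6Ne^{-Q/18}$.

Now condition on centers that satisfy \eqref{eq:orth}, and run the algorithm on $h$. As long as the queries, including the current one, do not cause (B2) or (B4), the current query involves only coefficients $G_{jl}$ that no earlier query has used. If it lies in $\mathbf B_2$, then $V(x_i)$ is a Weibull variable independent of the past, and we take $V_i=V(x_i)$. Otherwise we draw $V_i$ independently.

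Under this coupling, the two experiments agree unless a bad event occurs, and in the absence of bad events all answers exceed $1/2$. Put $h=\|\cdot\|$ when \eqref{eq:orth} fails. The success probability, averaged over $h$, is then at most $6Ne^{-Q/18}$, and some realization of $h$ satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsc}]
For $m=1$, use Proposition~\ref{prop:gauss} with $K=\lceil\sqrt n/\vartheta\rceil$. For $2\le m\le e^n$, use it with $K=\lceil(n/(\vartheta^2\log m))^{1/3}\rceil$, and note that $\log m\le n^{1/3}\log^{2/3}m$. For $m\le\exp(n/48^3)$, Proposition~\ref{prop:hide} gives $\mathcal N(n,m)\ge e^{Q/18}/9$. For larger $m$, the lower bound follows by monotonicity in $m$, with a smaller constant.
\end{proof}

\begin{remark}[\textbf{The cost of an exact proximal step}]
For the functions in Proposition~\ref{prop:hide}, $\{h\le h(0)\}\subseteq\mathbf B_2$. By Proposition~\ref{prop:landscape}, HiPPA started at the origin with fixed $p$ and $\beta$ finds a $\frac12$-minimizer in $\mathcal O(1)$ iterations. Yet $\exp(\Omega(n^{1/3}))$ evaluations are needed already for $m=2$. The scale $\zeta$ depends on the algorithm, so there is no conflict with Theorem~\ref{thm:upper}.
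\end{remark}

\section{Deterministic methods}\label{sec:det}
A \emph{local oracle} returns the germ of $h$ at the query point. This includes the value, all subdifferentials, and all derivatives that exist. For a Lipschitz function with one center, the Clarke characterization in \cite{source} and the usual analysis of the subgradient method give a deterministic bound of $\mathcal O(L^2R^2/(\kappa\eps)^2)$ queries.

A second center destroys this bound. Our resisting oracle reports a constant value together with a nonzero gradient, a device used for stationarity lower bounds in \cite{JKLSZ}.

\begin{theorem}[\textbf{Two centers force exponentially many queries}]\label{thm:det}
Let $n\ge3$ and $LR/\eps\ge264$. Suppose that a deterministic algorithm with $N$ queries to a local oracle succeeds on every $L$-Lipschitz function satisfying Assumption~\ref{ass:basic} with $m=2$ and $\kappa=1$. Then
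\[
N+2\ \ge\ \frac12\Big(\frac{LR}{264\,\eps}\Big)^{(n-2)/2}.
\]
Conversely, $(1+2LR/\eps)^n$ function values suffice.
\end{theorem}
\begin{proof}
For the upper bound, query an $(\eps/L)$-net of $\mathbf B_R$. For the lower bound, rescale so that $R=1$, $\eps=1/2$ and $L=33/\delta$ with $\delta\le1/4$. Suppose that the inequality fails, that is, $4(N+2)^2(4\delta)^{n-2}<1$.

Put $M:=9/\delta$ and $b(y):=3(M+2)(\|y\|-1)_+$. For $x\in\R^n$, let $\varsigma(x):=1$ if its first coordinate $x_1$ is nonnegative, and $\varsigma(x):=-1$ otherwise. The affine function
\[
a_x(y):=\frac{\varsigma(x)y_1+1/2}{|x_1|+1/2}
\]
is $2$-Lipschitz and has $a_x(x)=1$. Answer each query $x$ by the germ of $\max\{a_x,b\}$, which is the germ of $b$ when $\|x\|>2$. Let $X$ consist of $\pm e_1$ and the queries in $\mathbf B_2$.

Project the lines through pairs of points of $X$ onto $e_1^\perp$. Within $\mathbf B_{1/2}\cap e_1^\perp$, the $\delta$-neighborhood of each projection is covered by at most $2/\delta$ balls of radius $2\delta$, so it has relative volume at most $8(4\delta)^{n-2}$. There are at most $(N+2)^2/2$ lines. Hence some $w\in\mathbf B_{1/2}\cap e_1^\perp$ avoids all these neighborhoods, and the points $z_{\pm1}:=w\mp e_1/2\in\mathbf B_1$ are at distance more than $\delta$ from every line.

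Fix $x\in X$ and let $z:=z_{\varsigma(x)}$, so that $a_x(z)=0$. For $x'\in X\setminus\{x\}$, compute the area of the triangle $zxx'$ in two ways and use $\|x-z\|\le3$. This shows that $x'$ is at distance more than $\delta\|x-x'\|/3$ from the line through $z$ and $x$. The same bound holds for the distance to a sufficiently narrow closed convex cone $C_x$ that has vertex $z$ and contains $x$ in its interior. Define
\[
\phi_x:=|a_x|+M\dist(\cdot,C_x).
\]
This function is convex and $(M+2)$-Lipschitz, vanishes at $z$, and equals $a_x$ near $x$. Moreover,
\[
\phi_x(x')\ge1-2\|x-x'\|+3\|x-x'\|>1,\qquad\forall\,x'\in X\setminus\{x\}.
\]

Let $h:=\max\{\min_{x\in X}\phi_x,\,b\}$. It is $L$-Lipschitz and is the minimum of two star functions, at $z_1$ and at $z_{-1}$. Near each $x\in X$, it equals $\max\{a_x,b\}$. Outside $\mathbf B_2$, it equals $b$, because there $\phi_x(y)\le(M+2)(\|y\|+1)\le b(y)$. Thus $h$ is consistent with all the answers. Every query has value at least $1$ while $h^*=0$, a contradiction.
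\end{proof}

\section{Conclusion}\label{sec:conclusion}
Allowing several centers preserves the absence of spurious local minimizers and the convergence of exact proximal steps. Polynomial oracle complexity is preserved for Lipschitz and H\"older objectives if randomization is allowed, and it is lost if either the modulus of continuity or the randomization is removed.

Three questions remain open. We do not know whether Lipschitz functions with two centers can be minimized with a number of evaluations polynomial in $n$, $1/\kappa$ and $\log(LR/\eps)$. We have not shown that Theorem~\ref{thm:upper} is optimal in all parameters jointly. Finally, the dependence of the exponent in Theorem~\ref{thm:lsc} on $\kappa$ and $\eps/\Delta$ is not determined.

\appendix
\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
As in \cite{KS}, we hide descent channels inside a norm. The additional difficulty is that every point must see one of $m$ centers, while a fixed query meets the channels with probability little more than $1/m$.

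\begin{proof}
Fix a small $\phi\in(0,1/2)$, to be chosen at the end. Take $\eta>0$ with $(36\eta)^{\phi/2}=1/14$, and put $\delta:=\eta^2/4$ and $M:=1+2/\delta$. Let $n$ be large and $q:=\lceil\phi n\rceil$. Draw $\varsigma\in\{\pm1\}^n$ and $v\in[1/2,1]^n$ independently and uniformly. We use the convention $\sgn0=1$.

\emph{Step 1: the directions.} For each $y$ with $\|y\|_\infty=1$, choose an index $i_0$ with $|y_{i_0}|=1$. Among the other indices, let $S$ consist of $q$ for which $y_i$ is closest to an integer. Call the remaining $n-q-1$ indices \emph{free}. Define $u=u(y)$ by $u_i:=-c_i\sgn y_i$, where
\[
c_i:=\begin{cases}v_i,&i\in S,\\ 1,&i\text{ is free and }\sgn y_i\ne\varsigma_i,\\ \delta,&\text{otherwise.}\end{cases}
\]
At most $m_n:=n\binom nq2^n$ directions occur, and all have norm at most $\sqrt n$. Since $\delta\le c_i\le1$ and $c_{i_0}=\delta$,
\begin{equation}\label{eq:ray}
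|1-\delta t|\le\|y+tu\|_\infty\le\max\{1-\delta t,\,t\},\qquad\forall\,t\ge0 .
\end{equation}

\emph{Step 2: the function.} For each direction $u$ that occurs, set
\[
g_u(x):=\inf\big\{r(1-\delta t)+M\|x-r(y+tu)\|_\infty:\ r>0,\ t\ge0,\ u(y)=u\big\}.
\]
By \eqref{eq:ray}, $g_u\ge-\|\cdot\|_\infty$. The function $g_u$ is $M$-Lipschitz and positively homogeneous. Replacing $t$ by $t+\lambda/r$ gives $g_u(x+\lambda u)\le g_u(x)-\delta\lambda$ for $\lambda\ge0$. Hence
\[
g_u(u+\theta(x-u))+\delta\le\theta\,(g_u(x)+\delta),\qquad\forall\,\theta\in[0,1],
\]
so $(g_u+\delta)_+$ is a star function at $u$. Thus $h:=\min_u(g_u+\delta)_+$ is $M$-Lipschitz and satisfies Assumption~\ref{ass:basic} with $\kappa=1$, $R=\sqrt n$, $h^*=0$ and at most $m_n$ centers. The choice $t=0$ shows that $h\le\|\cdot\|_\infty+\delta$.

\emph{Step 3: a fixed query rarely meets a channel.} Fix $x$, and suppose that $h(x)<\|x\|_\infty+\delta$. Then there are $r$, $t$ and $y$ such that, with $u=u(y)$,
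\[
(M-1)\|x/r-y-tu\|_\infty<\|y+tu\|_\infty-(1-\delta t).
\]
By \eqref{eq:ray}, this forces
\begin{equation}\label{eq:near}
t>\frac1{1+\delta}\ge\frac12,\qquad\|x/r-y-tu\|_\infty\le\delta t .
\end{equation}

First suppose that $t\le1/\eta$ and that $\eta<|y_i|<1-\eta$ for all free $i$. For a free index with $\sgn y_i=\varsigma_i$, \eqref{eq:near} gives $\varsigma_ix_i/r>\eta-2\delta t>0$. For any other free index, it gives $\varsigma_ix_i/r>(1-\delta)t-1+\eta\ge\eta-2\delta>0$. Hence $\varsigma_ix_i>0$ for all but at most $q+1$ indices. This event has probability at most $\binom n{q+1}2^{q+1-n}$.

In the remaining case, either $t>1/\eta$ or, by the choice of $S$, every $y_i$ with $i\in S$ is within $\eta$ of an integer. Either way, there are $k_i\in\{-1,0,1\}$ with $|y_i-k_i|\le2\eta t$ for $i\in S$. By \eqref{eq:near},
\[
\Big|v_i-\Big(\frac{k_i}t-\frac{x_i}{rt}\Big)\sgn y_i\Big|\le3\eta,\qquad\forall\,i\in S .
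\]
So $(v_i)_{i\in S}$ is within $3\eta$, in the maximum norm, of a subspace of dimension at most two. This subspace is determined by $x$, $S$, the $k_i$ and the signs, so there are at most $7^n$ choices.

Fix one choice. By Cramer's rule applied to a largest minor, every coordinate on the subspace is a combination of at most two fixed coordinates, with coefficients in $[-1,1]$. Given the corresponding entries of $v$, each other $v_i$ with $i\in S$ must lie in an interval of length $18\eta$. Hence the remaining case has probability at most $7^n(36\eta)^{q-2}\le2^{-n}$, provided $q-2\ge\phi n/2$.

Let $H$ denote the binary entropy. We have shown that, uniformly in $x$,
\[
\Prob\big(h(x)\ne\|x\|_\infty+\delta\big)\le2^{-(1-\phi-H(\phi)-o(1))n},\qquad m_n=2^{(1+H(\phi)+o(1))n}.
\]

\emph{Step 4: conclusion.} Take $L=M$ and $\eps=\delta/2$. Run an algorithm against the fixed function $\|\cdot\|_\infty+\delta$, so that its queries are independent of $(\varsigma,v)$. Unless $h$ differs from that function at one of these queries, the run on $h$ is the same and fails. By a union bound, the randomized complexity is at least $2^{(1-\phi-H(\phi)-o(1))n}$.

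Choose $\phi$ with $1-\phi-H(\phi)>\alpha(1+H(\phi))$. Given a large $m$, take the largest $n$ with $m_n\le m$. Then $n\le\log_2m$, $LR/\eps=2M\sqrt n/\delta$ and $m<m_{n+1}$, which gives the claim.
\end{proof}

\end{document}
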